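# Harvest, Save and Jam: An Exact Condition for Optimal Self-Sustainable Attacks against Remote State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an energy-harvesting jammer that maximizes the long-run estimation error of $N$ linear systems over finite-state Markov channels. Zhong, Li, Quevedo and Shi obtained an optimal deterministic stationary policy under a sufficient condition that ignores the battery and requires $\|A_i\|\ge1$. We replace that condition by an exact one. Assume that energy arrives in every recurrent class of the channel-and-harvest chain. Then the Bellman equation, with one gain per class, has a solution bounded below if and only if $\rho(A_i)^2\beta_i<1$ for all $i$. Here $\beta_i$ is the largest geometric rate at which the attacker can sustain a run of packet losses. The condition is checked by linear programming, holds for all stable plants, and yields an optimal deterministic stationary policy. If it fails and the chain is irreducible, a stationary policy makes the average error infinite. For irreducible chains with loss probabilities strictly between zero and one, we also quantify the role of the battery capacity $B$. The rate $\beta_i$ approaches an explicit limit with error $O(B^{-2})$. Strictly below the limiting threshold, we determine the order of the optimal error, which is bounded, polynomial or exponential in $B$.

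**Keywords:** Energy harvesting, jamming, Markov decision process, spectral radius, state estimation.

## 1 Introduction

Cyber-physical systems often send their state estimates over wireless links, which anyone with a transmitter can disturb. During a run of lost packets, the error of a remote estimator grows with the open-loop dynamics. A designer therefore needs to know when the best attack does finite damage, and how large that damage is.

Optimal jamming has been studied under a total energy budget [2], an average energy constraint [3], and a limit on the number of attacked channels [4]. Zhong et al. [1] introduced an attacker that recharges a finite battery from its environment. Their main result [1, Theorem 12] provides a solution of the Bellman equation and an optimal deterministic stationary policy. On the stability side, Liu et al. found exact conditions for Markov channels without an attacker [5] and for cooperative scheduling of several sensors [6]. Watkins et al. [7] treated an energy-harvesting sensor with a given transmission policy. Cetinkaya et al. [8] showed that a jammer can profit from staying silent before a long burst. They also gave sufficient conditions for bounded moments when the energy in each time window is limited.

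The theorem of [1] leaves three questions open. First, its hypothesis involves neither the battery nor the harvest, because it guards against full-power jamming in every slot. Second, plants with $\|A_i\|<1$ are deferred to future work [1, Remarks 5 and 13]. Third, it gives no information on how the optimal error depends on the battery. Our contributions are as follows.

(1) *Exact Condition*: If energy arrives in every recurrent class, one spectral inequality per sensor is necessary and sufficient for the Bellman equation to have a solution bounded below (**Theorem 1**). There is no restriction on $\|A_i\|$, so the deferred case is settled. The harvesting assumption cannot be dropped (Remark 2).

(2) *Arbitrary Batteries*: For irreducible environments with loss probabilities in $(0,1)$, we decide exactly when the error is finite for every capacity (**Theorem 2**). The threshold converges at rate $B^{-2}$, and this rate cannot be improved in general.

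(3) *Growth Law*: In the same setting, strictly below the limiting threshold, we find the optimal error up to constant factors (**Theorem 3**). The hypothesis of [1] covers only the regime in which this error is bounded in $B$.

We use several classical tools: multiplicative dynamic programming [9, 10], the vanishing discount method [11], and the Cramér–Lundberg change of measure for Markov additive processes [12]. Our cycle condition is of the kind used in energy games [13]. The exact condition and the battery laws are, to our knowledge, new for this problem.

*Notations*: We write $\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_\infty$ for the maximum norm. The all-ones vector is $\mathbf 1$, and inequalities between vectors hold entrywise. The letters $K$ and $\epsilon$ denote positive constants that may change from line to line. They never depend on time, state, policy or discount factor. In Section 4 and its proofs, they do not depend on $B$ either.

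## 2 Problem Setup

We use the model of [1], with its integer power levels. For $i=1,\dots,N$,
$$x^{(i)}_{k+1}=A_ix^{(i)}_k+w^{(i)}_k,\qquad y^{(i)}_k=C_ix^{(i)}_k+v^{(i)}_k .$$
The noises are independent, white and Gaussian, with covariances $W_i\succeq0$ and $V_i\succ0$. The pair $(A_i,C_i)$ is detectable and $(A_i,\sqrt{W_i})$ is stabilizable. Put $\rho_i=\rho(A_i)$.

### 2.1 Local and Remote State Estimation

Sensor $i$ transmits the output of a steady-state Kalman filter with error covariance $\bar P_i$. Let $h_i(X)=A_iXA_i^T+W_i$. A measurement update cannot increase the covariance, so $\bar P_i\preceq h_i(\bar P_i)$.

The age $\tau^{(i)}_k$ is $0$ if the packet of time $k$ arrives, and is $\tau^{(i)}_{k-1}+1$ otherwise. The remote mean-square error equals $c_i(\tau^{(i)}_k)$, where $c_i(n)=\operatorname{Tr}h_i^n(\bar P_i)$.

### 2.2 Self-Sustainable Attack

We collect the harvested energy $E_k$ and all channel gains $H_k^{(i)},G_k^{(i)}$ in an *environment* $\omega_k$. This is a Markov chain on a finite set $\Omega$, with transition matrix $\Pi$. Its components are independent in [1], but here they may be correlated. Write $\eta(\omega)=\lfloor E\rfloor\ge0$, $B=b_{\max}$ and $\bar p=\lfloor p_{\max}\rfloor$.

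At time $k$ the attacker chooses $a_k\in\{0,\dots,\bar p\}^N$ with $\sum_ia_k^{(i)}\le b_k$. Its battery evolves as
$$b_{k+1}=\min\Big\{b_k-\sum_ia^{(i)}_k+\eta(\omega_k),\,B\Big\}.\tag{1}$$

**Assumption 1.** Every recurrent class of $\Pi$ contains a state with $\eta(\omega)\ge1$.

### 2.3 Wireless Communication

Under jamming power $p$, link $i$ loses its packet with probability
$$q_i(\omega,p)=1-f\big(H^{(i)}/(G^{(i)}p+\sigma_i^2)\big),\tag{2}$$
where $f$ is non-decreasing. We use only that $q_i$ lies in $[0,1]$ and is non-decreasing in $p$. Given the past and the current action, the $N$ packet outcomes and $\omega_{k+1}$ are independent.

### 2.4 Problem of Interest

The attacker knows the model and observes the environment, its battery and past packet outcomes. A policy $\theta$ may be randomized and history dependent. From the initial state $\phi$ it earns
$$J(\theta,\phi)=\liminf_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\sum_{i=1}^N\mathbb E\,c_i(\tau^{(i)}_k).\tag{3}$$
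We set $J^*(\phi)=\sup_\theta J(\theta,\phi)$.

## 3 MDP Formulation and the Exact Condition

### 3.1 MDP Design

The state of the Markov decision process (MDP) is $\phi_k=(z_k,\tau_{k-1})$, where $z_k=(b_k,\omega_k)$ ranges over the finite set $\mathcal Z=\{0,\dots,B\}\times\Omega$. The history up to $\phi_k$ is $\mathcal F_k$. The feasible actions form a finite set $\mathbb A_\phi$, and the one-stage reward is
$$r(\phi,a)=\sum_i\Big[\big(1-q_i(\omega,a^{(i)})\big)c_i(0)+q_i(\omega,a^{(i)})\,c_i(\tau^{(i)}+1)\Big].$$
The Bellman equation for a gain $g$ and a relative value function $V$ is
$$g(\omega)+V(\phi)=\max_{a\in\mathbb A_\phi}\Big\{r(\phi,a)+\sum_{\phi'}\mathbb P(\phi'|\phi,a)V(\phi')\Big\},\qquad g=\Pi g.\tag{4}$$
Each sum has finitely many terms. If $\Pi$ has one recurrent class, then $g$ is constant and (4) is the equation of [1].

### 3.2 Runs of Packet Losses

Let $\mathcal R_i(t,n)$ be the event that link $i$ loses all packets at times $t,\dots,t+n-1$. For $u:\mathcal Z\to[0,\infty)$, define
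$$(\mathcal L_iu)(b,\omega)=\max_{0\le p\le\min\{b,\bar p\}}q_i(\omega,p)\sum_{\omega'}\Pi(\omega,\omega')\,u\big(\min\{b-p+\eta(\omega),B\},\omega'\big).\tag{5}$$
Replacing the maximum by a feasible rule $p=\pi(b,\omega)$ gives a nonnegative matrix $M_{i,\pi}$. Put
$$s_{i,n}=\mathcal L_i^n\mathbf 1,\qquad \beta_i=\lim_{n\to\infty}\|s_{i,n}\|_\infty^{1/n}\in[0,1].\tag{6}$$
The operator $\mathcal L_i$ is order preserving, positively homogeneous and subadditive. Hence $\|s_{i,n}\|_\infty$ is submultiplicative, and the limit exists. Iteration also shows that
$$u>0,\ \mathcal L_iu\le\lambda u\ \Rightarrow\ \beta_i\le\lambda;\qquad\quad 0\ne u\ge0,\ \mathcal L_iu\ge\lambda u\ \Rightarrow\ \beta_i\ge\lambda.\tag{7}$$

**Lemma 1.**

(i) Under every policy, $\mathbb P(\mathcal R_i(t,n)\mid\mathcal F_t)\le s_{i,n}(z_t)$.

(ii) $\beta_i=\max_\pi\rho(M_{i,\pi})$.

(iii) If $\beta_i>0$, some $M_{i,\pi}$ has an irreducible principal submatrix of spectral radius $\beta_i$ whose index set $\mathcal Y$ contains a state with $b=B$.

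(iv) $\rho_i^2\beta_i<1$ if and only if some $u\ge0$ satisfies $u\ge\mathbf 1+\rho_i^2\mathcal L_iu$.

Part (ii) is known for general families of this form; see [9, 10]. The inequality in (iv) is a linear program, with one constraint per state and power level.

Next, define
$$\psi_i(n)=\sum_{j=0}^n\|A_i^j\|^2,\qquad \Psi(\phi)=\sum_i\psi_i(\tau^{(i)}).$$
The following two-sided estimate refines [5, Propositions 1 and 2].

**Lemma 2.** For all $n\ge0$,
$$0\le c_i(n+1)-c_i(n)\le K\|A_i^n\|^2,\qquad \epsilon\,\psi_i(n)\le1+c_i(n)\le K\psi_i(n).$$

**Proof.** See Appendix A for both lemmas.

### 3.3 Existence of an Optimal Policy

**Theorem 1.** Under Assumption 1, the following statements are equivalent.

(a) $\rho_i^2\beta_i<1$ for $i=1,\dots,N$.

(b) $\sup_\phi J^*(\phi)<\infty$.

(c) Equation (4) has a solution with $V$ bounded below.

If they hold, then (4) has a solution with $-K\le V\le K\Psi$. For any such solution, $J^*(\phi)=g(\omega)$, and every deterministic stationary policy attaining the maximum in (4) is optimal. Over every finite horizon, its expected total reward is within $K\Psi(\phi)$ of the best possible.

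If they fail and $\Pi$ is irreducible, then a deterministic stationary policy that depends only on $(b,\omega)$ achieves $J=\infty$ from every initial state.

**Proof.** See Appendix B.

**Remark 1.** Let $D_{i,0}=\operatorname{diag}q_i(\omega,\bar p)$. The hypothesis [1, Assumption 9] reads $\|\Pi D_{i,0}\mathbf 1\|_\infty\le\kappa_i/\|A_i\|^2$ with $\kappa_i<1$. Since $s_{i,n}\le(D_{i,0}\Pi)^n\mathbf 1$,
$$\rho_i^2\beta_i\le\|A_i\|^2\rho(\Pi D_{i,0})\le\kappa_i ,$$
so that hypothesis implies (a). If $\rho_i<1$, then (a) holds for link $i$ automatically, even when jamming blocks every packet. For $\bar p=0$, (a) reduces to the stability condition of [5].

**Remark 2.** The proof in [1] tacitly assumes that a reference state is reached. Some assumption of this kind is needed. If the channel gains are frozen, the optimal value generally depends on them, which is why $g$ may depend on $\omega$ in (4).

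Assumption 1 cannot be dropped either. Take $N=B=\bar p=1$, a constant channel, $\eta\equiv0$, loss probabilities $0<q_0<q_1$, and a scalar plant with $1<A^2<1/q_1$. The hypothesis of [1] holds. Suppose that (4) has a solution whose gain is the optimal value from an empty battery, namely $(1-q_0)\sum_nq_0^nc(n)$.

At $b=0$, equation (4) then determines $V(0,\tau)$ recursively. Up to a constant it equals $\sum_{n\ge1}q_0^n(c(\tau+n)-c(n))$, which is non-decreasing in $\tau$. Put $d(\tau)=V(1,\tau)-V(0,\tau)$. Idling gives
$$d(\tau)\ge(1-q_0)d(0)+q_0d(\tau+1),$$
so $d(\tau)\le d(0)$ by induction. Jamming gives $d(\tau)\ge(q_1-q_0)(c(\tau+1)-c(0))\to\infty$, a contradiction.

## 4 Effect of the Battery Capacity

We now vary $B$ and keep all other data fixed.

**Assumption 2.** The matrix $\Pi$ is irreducible, $\eta\not\equiv0$, and $0<q_i(\omega,p)<1$ for all $i,\omega,p$.

The simulation model of [1] satisfies Assumption 2. By Theorem 1, the optimal value no longer depends on the initial state, and we denote it by $J^*(B)$.

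### 4.1 The Limiting Threshold

It is convenient to let the attacker waste energy. Put $\hat p=\bar p+\max_\omega\eta(\omega)$, and set $q_i(\omega,p)=q_i(\omega,\bar p)$ for $\bar p<p\le\hat p$. For real $\mu$, define
$$D_{i,\mu}=\operatorname{diag}\Big(\max_{0\le p\le\hat p}q_i(\omega,p)e^{\mu(\eta(\omega)-p)}\Big),\qquad F_i(\mu)=\rho(D_{i,\mu}\Pi),\qquad\bar\beta_i=\min_{\mu\ge0}F_i(\mu).\tag{8}$$
The parameter $\mu$ acts as a price on energy. For $\mu\ge0$, the maximum is attained at some $p\le\bar p$. The minimum exists because $F_i$ is continuous and a cycle through a harvesting state forces $F_i(\mu)\to\infty$ as $\mu\to\infty$.

Fix a minimizer $\bar\mu_i\ge0$. Let $p_i^-(\omega)$ and $p_i^+(\omega)$ be the smallest and largest maximizers in (8) at $\bar\mu_i$. We call link $i$ *balanced* if every directed cycle $\omega_1,\dots,\omega_t$ of $\Pi$ satisfies
$$\sum_{j=1}^tp_i^-(\omega_j)\le\sum_{j=1}^t\eta(\omega_j)\le\sum_{j=1}^tp_i^+(\omega_j).\tag{9}$$

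**Theorem 2.** Under Assumption 2, $\beta_i(B)$ is non-decreasing in $B$ and
$$0\le\bar\beta_i-\beta_i(B)\le K/B^2\qquad(B\ge1).$$
Equality $\beta_i(B)=\bar\beta_i$ holds for some $B$ if and only if link $i$ is balanced. Consequently, $J^*(B)$ is finite for every $B$ if and only if each link satisfies one of the following:

- $\rho_i^2\bar\beta_i<1$;
- $\rho_i^2\bar\beta_i=1$ and the link is not balanced.

**Proof.** See Appendix C.

### 4.2 Growth of the Optimal Error

Suppose $\rho_i^2\bar\beta_i<1$. Let $m_i$ be the size of the largest Jordan block of $A_i$ among the eigenvalues of modulus $\rho_i$. When $\rho_i^2F_i(0)\ge1$, let $\mu_i$ be the smallest nonnegative root of $\rho_i^2F_i(\mu)=1$. Define
$$\Gamma_i(B)=\begin{cases}1,&\rho_i^2F_i(0)<1,\\ B^{2m_i-1},&\rho_i^2F_i(0)=1,\\ B^{2m_i-2}e^{\mu_iB},&\rho_i^2F_i(0)>1.\end{cases}\tag{10}$$

**Theorem 3.** Let Assumption 2 hold, and let $\rho_i^2\bar\beta_i<1$ for all $i$. Then, for all $B\ge1$,
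$$\epsilon\max_i\Gamma_i(B)\le1+J^*(B)\le K\max_i\Gamma_i(B).$$

**Proof.** See Appendix D.

**Remark 3.** The lower bound comes from a simple attack. It fills the battery, jams one link until a packet gets through or the battery runs low, and then recharges. Most attempts stop early and cost little time, while rare long ones produce the growth in (10). By Remark 1, the hypothesis of [1] puts every link in the first case of (10).

## 5 Numerical Examples

Both examples have $N=\bar p=1$, a constant channel and i.i.d. harvests. All values are computed in closed form. We write $q_p$ for the loss probability at power $p$.

### 5.1 The Four Regimes

Let $q_0=0.05$ and $q_1=0.8$. One unit of energy arrives with probability $0.2$, and none otherwise. Then
$$F(\mu)=(0.8+0.2e^\mu)\max\{0.05,\;0.8e^{-\mu}\},\qquad F(0)=0.8,\qquad\bar\beta=0.2 .$$
Spending each unit right after it arrives destroys packets independently with probability $0.2$. Hence $\beta(B)=0.2$ for all $B\ge1$.

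Take $C$, $W$ and the measurement noise covariance to be identity matrices, and let $\lambda=0.64a^2/(1-0.16a^2)$. Theorems 1 and 3 give the following orders for $J^*(B)$, $B\ge1$.

| Plant | $a^2<1.25$ | $a^2=1.25$ | $1.25<a^2<5$ | $a^2\ge5$ |
|---|---|---|---|---|
| $A=a$ | $1$ | $B$ | $\lambda^B$ | $\infty$ |
| $2\times2$ Jordan block with eigenvalue $a$ | $1$ | $B^3$ | $B^2\lambda^B$ | $\infty$ |

The theorem of [1] requires $1\le\|A\|^2<1.25$, which is part of the first regime. The exact range for a finite optimum is $a^2<5$.

### 5.2 Sharpness of the Rate

Let $\eta$ equal $0$ or $2$ with equal probability, and let $0<4q_0\le q_1<1$. Then $F(\mu)\ge q_1\cosh\mu$ with equality at $\mu=0$, so $\bar\beta=q_1$.

For $B\ge1$, put $\alpha=\pi/(2B+3)$ and $y(b)=\sin((b+1)\alpha)$. Note that $y(B+1)=y(B)$. Define
$$u(b,\omega)=\max_{p\le\min\{b,1\}}q_p\,y(\min\{b-p+\eta(\omega),B\})>0.$$
For $b\ge1$, the choice $p=1$ is maximal because $y(j+1)\le2y(j)$. The mean of $u(b,\cdot)$ is then $q_1y(b)\cos\alpha$. For $b=0$, the mean is at most $2q_0y(0)\le q_1y(0)\cos\alpha$.

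Thus $\mathcal Lu\le(q_1\cos\alpha)u$, and (7) gives $\bar\beta-\beta(B)\ge q_1(1-\cos\alpha)$. The exponent $2$ in Theorem 2 is therefore best possible.

## 6 Conclusion

For an attacker that keeps harvesting energy, we characterized when the Bellman equation has a solution bounded below, and obtained an optimal deterministic stationary policy in that case. For irreducible environments with loss probabilities in $(0,1)$, we also found the large-battery threshold and the order of the optimal error strictly below it. On the boundary $\rho_i^2\bar\beta_i=1$, our results decide finiteness but do not give the order of growth. That boundary case and learning with an unknown channel model remain to be studied.

## Appendix A. Proofs of Lemmas 1 and 2

Throughout the appendices, we omit the index $i$ when a single link is considered.

**Lemma 1(i).** Let $u\ge0$ be non-decreasing in $b$. Then so is $\mathcal Lu$. Power spent on other links can only lower $b_{t+1}$, so every policy satisfies
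$$\mathbb E\big[1_{\mathcal R(t,1)}u(z_{t+1})\mid\mathcal F_t\big]\le(\mathcal Lu)(z_t).\tag{A.1}$$
Iterating from $u=\mathbf 1$ proves (i).

**Lemma 1(ii).** Since $M_\pi^n\mathbf 1\le s_n$, we have $\rho(M_\pi)\le\beta$. For $\alpha>0$, apply Brouwer's theorem to $u\mapsto\mathcal Lu+\alpha\mathbf 1$, normalized on the probability simplex. This gives $\mathcal Lu_\alpha+\alpha\mathbf 1=\lambda_\alpha u_\alpha$. Here $u_\alpha>0$, so $\lambda_\alpha\ge\beta$ by (7).

A limit point as $\alpha\to0$ satisfies $\mathcal Lu=\lambda u$, with $u\ne0$ and $\lambda\ge\beta$. A rule $\pi$ attaining the maximum in $\mathcal Lu$ has $M_\pi u=\lambda u$. Hence $\rho(M_\pi)\ge\beta$.

**Lemma 1(iii).** By (ii), some $M_\pi$ has an irreducible diagonal block of spectral radius $\beta>0$. Suppose its highest battery level is $b^*<B$. Every state of the block has a successor in the block, and the next battery level is deterministic. So no move from the block is truncated by the minimum in (1).

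Raise all battery levels in the block by $B-b^*$ and keep the same powers. The powers remain feasible and the submatrix is unchanged.

**Lemma 1(iv).** If such a $u$ exists, then $u\ge\mathbf 1$ and $\rho^2\mathcal Lu\le(1-1/\|u\|_\infty)u$. Now (7) gives $\rho^2\beta<1$. Conversely, if $\rho^2\beta<1$, then $u=\sum_n\rho^{2n}s_n$ converges. It satisfies the inequality by subadditivity and continuity of $\mathcal L$. ∎

**Lemma 2.** The identity
$$h^{n+1}(\bar P)-h^n(\bar P)=A^n\big(h(\bar P)-\bar P\big)(A^n)^T$$
gives the first claim and the upper bound in the second. If $\rho<1$, then $\psi$ is bounded and the lower bound is immediate.

Let $\rho\ge1$, and let $d$ be the dimension of $A$. Let $Q$ be the orthogonal projection onto the invariant subspace of the eigenvalues of modulus at least one. By stabilizability, this subspace lies in the range of $\mathcal G=\sum_{j<d}A^jW(A^j)^T$. Thus $\mathcal G\succeq\epsilon Q$.

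The powers of $A$ are bounded on the stable subspace, and $\|A^jQ\|\ge1$. Hence $\|A^j\|\le K\|A^jQ\|$. Since $c(n)\ge\sum_{t<n}\operatorname{Tr}(A^tW(A^t)^T)$, we get
$$d\,c(n+d)\ge\sum_{j=0}^n\operatorname{Tr}\big(A^j\mathcal G(A^j)^T\big)\ge\epsilon\,\psi(n).$$
Finally, $\psi(n+d)\le\psi(d)+\|A^d\|^2\psi(n)\le K\psi(n)$. Arguments smaller than $d$ are absorbed in the constant. ∎

## Appendix B. Proof of Theorem 1

Steps 1–4 assume (a) and prove (c). Under (a), the root test gives
$$\Sigma_i:=\sum_{n\ge0}\|A_i^n\|^2\|s_{i,n}\|_\infty<\infty .$$

**Step 1: A moment bound.** For one link, write
$$\psi(\tau_{k-1})=\sum_{n\ge0}\|A^n\|^21\{\tau_{k-1}\ge n\}.\tag{B.1}$$
For $n\le k$, the event in (B.1) is $\mathcal R(k-n,n)$. For $n=k+j$ with $j\ge1$, it requires $\mathcal R(0,k)$ and $j\le\tau_{-1}$. Lemma 1(i) therefore gives
$$\mathbb E\psi(\tau_{k-1})\le\Sigma+\|s_k\|_\infty\|A^k\|^2\psi(\tau_{-1})\le2\Sigma\,\psi(\tau_{-1}).$$
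Hence, under every policy,
$$\mathbb E\Psi(\phi_k)\le K\Psi(\phi_0)\qquad(k\ge0).\tag{B.2}$$

Lemma 2 gives $0\le r\le K\Psi$. So the optimal reward $V_\delta$ with discount factor $\delta\in(0,1)$ satisfies $0\le V_\delta\le K\Psi/(1-\delta)$. It is the increasing limit of the finite-horizon values. Since the actions and successors are finite in number,
$$V_\delta(\phi)=\max_{a\in\mathbb A_\phi}\Big\{r(\phi,a)+\delta\sum_{\phi'}\mathbb P(\phi'|\phi,a)V_\delta(\phi')\Big\}.\tag{B.3}$$

**Step 2: Copying a policy.** Let $b'\ge b$. An attacker starting at $(b',\omega,\tau')$ can copy any policy designed for $(b,\omega,\tau)$. It reconstructs the other attacker's states from the environment and the packet outcomes. The copied actions are feasible because its own battery is never lower.

The environment, actions and packet outcomes have the same joint law in both systems. On each link, the two ages agree from the first reception onward. Thus $V_\delta$ is non-decreasing in $b$ and in every age. Taking $b'=b$ and $\tau'=0$, we also obtain
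$$0\le V_\delta(z,\tau)-V_\delta(z,0)\le\sum_i\sum_{n\ge1}\|s_{i,n}\|_\infty\big(c_i(\tau^{(i)}+n)-c_i(n)\big)\le K\Psi(z,\tau).\tag{B.4}$$
The last inequality uses $c(\tau+n)-c(n)\le K\|A^n\|^2\psi(\tau)$, which follows from Lemma 2.

**Step 3: Bounded relative values.** In each recurrent class, choose a state that maximizes $V_\delta(B,\cdot,0)$ over that class. Let $m_\delta(\omega)$ be the expected maximum of the class eventually entered from $\omega$. Then $m_\delta=\Pi m_\delta$ and $0\le(1-\delta)m_\delta\le K$.

For a lower bound, idle until the first time $\sigma$ at which the battery is full and the environment is at a chosen state. By Assumption 1, $\mathbb E\sigma\le K$. This bound is uniform in $\delta$ because there are finitely many possible choices. Nonnegativity of $r$ and monotonicity in the ages give
$$V_\delta(\phi)\ge\mathbb E\big[\delta^\sigma m_\delta(\omega_\sigma)\big]\ge m_\delta(\omega)-(1-\delta)\|m_\delta\|_\infty\mathbb E\sigma\ge m_\delta(\omega)-K.$$

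For an upper bound, start with zero ages and let $\sigma'$ be the entrance time into the recurrent states. By Step 2, $V_\delta(\phi_{\sigma'})\le m_\delta(\omega_{\sigma'})+K\Psi(\phi_{\sigma'})$. Hence
$$V_\delta(z,0)\le m_\delta(\omega)+K\sup_\theta\mathbb E\sum_{k=0}^{\sigma'}\Psi(\phi_k).$$
The event $\{\sigma'\ge t\}$ is $\mathcal F_t$-measurable. So (B.1) and Lemma 1(i) give, for each link,
$$\mathbb E\sum_{k=0}^{\sigma'}\psi(\tau_{k-1})\le\sum_{n\ge0}\|A^n\|^2\sum_{t\ge0}\mathbb P\big(\sigma'\ge t,\ \mathcal R(t,n)\big)\le\Sigma\,(1+\mathbb E\sigma')\le K.$$
Together with (B.4), this proves that $U_\delta=V_\delta-m_\delta$ satisfies $-K\le U_\delta\le K\Psi$.

**Step 4: Vanishing discount.** Since $m_\delta=\Pi m_\delta$, equation (B.3) becomes
$$(1-\delta)m_\delta(\omega)+U_\delta(\phi)=\max_{a\in\mathbb A_\phi}\Big\{r(\phi,a)+\delta\sum_{\phi'}\mathbb P(\phi'|\phi,a)U_\delta(\phi')\Big\}.$$
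By a diagonal argument, $(1-\delta)m_\delta\to g$ and $U_\delta\to V$ pointwise along some sequence $\delta\uparrow1$. The limit passes through the finite maximum and sum. Thus $(g,V)$ solves (4), with $-K\le V\le K\Psi$.

**Step 5: (c) implies (b), and optimality.** Let $(g,V)$ solve (4). Only finitely many states are reachable in $T$ steps, and $\mathbb Eg(\omega_k)=g(\omega_0)$. Telescoping gives, for every policy,
$$\mathbb E\sum_{k<T}r(\phi_k,a_k)\le Tg(\omega_0)+V(\phi_0)-\mathbb EV(\phi_T).\tag{B.5}$$
Equality holds for a policy that attains the maximum in (4).

If $V$ is bounded below, then (B.5) yields $J^*(\phi)\le g(\omega)$, which proves (b). If (a) holds and $-K\le V\le K\Psi$, then (B.2) bounds the last two terms of (B.5) by $K\Psi(\phi_0)$ in absolute value. The optimality claims follow.

**Step 6: (b) implies (a).** Suppose $\rho^2\beta\ge1$ for some link. Then $\beta>0$ and $\rho\ge1$. Take $\pi$ and $\mathcal Y$ from Lemma 1(iii), and fix $z^\circ\in\mathcal Y$ with a full battery. Let $\theta$ apply power $\pi(z)$ to this link when $z\in\mathcal Y$, and use no other power.

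The submatrix on $\mathcal Y$ has a positive Perron vector. Hence, under $\theta$,
$$\mathbb P(\mathcal R(t,n)\mid\mathcal F_t)\ge\epsilon\beta^n\quad\text{on }\{z_t=z^\circ\}.\tag{B.6}$$
Also $\psi(\tau+n)\ge(\tau+1)\rho^{2n}$. Starting from $z^\circ$ with age $\tau$, Lemma 2 gives, for every $n$,
$$1+\mathbb Ec(\tau_{n-1})\ge\epsilon\beta^n\psi(\tau+n)\ge\epsilon(\tau+1).$$
Thus $J^*$ is unbounded in $\tau$, and (b) fails.

**Step 7: Infinite error in the irreducible case.** Under $\theta$, the process $z_k$ is a finite Markov chain. From any state, idling has a positive-probability path that fills the battery and then reaches $z^\circ$. The policy $\theta$ follows this path until it first meets $\mathcal Y$. From there, irreducibility of the submatrix leads to $z^\circ$.

So $z^\circ$ is accessible from every state, and it has a positive limiting frequency. By (B.1), (B.6) and $\|A^n\|\ge\rho^n$,
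$$\mathbb E\psi(\tau_{k-1})\ge\epsilon\sum_{n=0}^k(\rho^2\beta)^n\,\mathbb P(z_{k-n}=z^\circ)\ge\epsilon\sum_{t=0}^k\mathbb P(z_t=z^\circ)\longrightarrow\infty .$$
Lemma 2 now gives $J(\theta,\phi)=\infty$ for every $\phi$. ∎

## Appendix C. Proof of Theorem 2

The matrix $D_\mu\Pi$ is irreducible. Let $\xi_\mu>0$ be its Perron vector, and define
$$u_\mu(b,\omega)=e^{\mu b}\xi_\mu(\omega),\qquad\tilde\Pi_\mu(\omega,\omega')=\frac{D_\mu(\omega)\Pi(\omega,\omega')\xi_\mu(\omega')}{F(\mu)\xi_\mu(\omega)}.$$
The matrix $\tilde\Pi_\mu$ is stochastic and irreducible.

**Step 1: Upper bound.** For $\mu\ge0$ and any feasible $p$,
$$\begin{aligned}q(\omega,p)\sum_{\omega'}\Pi(\omega,\omega')u_\mu\big(\min\{b-p+\eta(\omega),B\},\omega'\big)&\le q(\omega,p)e^{\mu(b-p+\eta(\omega))}(\Pi\xi_\mu)(\omega)\\&\le F(\mu)u_\mu(b,\omega).\end{aligned}\tag{C.1}$$
So $\mathcal Lu_\mu\le F(\mu)u_\mu$, and $\beta(B)\le\bar\beta$ by (7). Induction on $n$ shows that $s_n(b,\omega)$ is non-decreasing in $B$. Hence so is $\beta(B)$.

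**Step 2: A driftless choice of powers.** Let $\mathcal L^+$ be (5) with $\bar p$ replaced by $\hat p$. It agrees with $\mathcal L$ on functions non-decreasing in $b$. Thus $(\mathcal L^+)^n\mathbf 1=s_n$, and (7) holds for $\mathcal L^+$.

For $\mu<0$, the choice $p=\hat p$ gives $D_\mu\ge D_0$. So $\bar\mu$ minimizes $F$ over the whole real line. Just to the right of $\bar\mu$, the maximum in (8) is attained by $p^-$. Just to the left, it is attained by $p^+$.

Let $\nu$ be the stationary law of $\tilde\Pi_{\bar\mu}$. It is proportional to the entrywise product of the left and right Perron vectors of $D_{\bar\mu}\Pi$. The derivative formula for a simple eigenvalue gives the left and right derivatives of $\log F$ at $\bar\mu$, and minimality fixes their signs:
$$\sum_\omega\nu(\omega)\big(\eta(\omega)-p^+(\omega)\big)\le0\le\sum_\omega\nu(\omega)\big(\eta(\omega)-p^-(\omega)\big).$$
Choose $\alpha\in[0,1]$ so that $\bar y=\eta-\alpha p^--(1-\alpha)p^+$ has $\nu$-mean zero. Let $\chi$ solve $\chi-\tilde\Pi_{\bar\mu}\chi=\bar y$.

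Draw $\omega'$ from $\tilde\Pi_{\bar\mu}(\omega,\cdot)$. Independently, take $p=p^-(\omega)$ with probability $\alpha$ and $p=p^+(\omega)$ otherwise. Then
$$\Delta=\eta(\omega)-p+\chi(\omega')-\chi(\omega)$$
has mean zero, and $|\Delta|\le\kappa:=\hat p+2\|\chi\|_\infty$.

**Step 3: Lower bound.** Let $B$ be so large that $R:=B/2-\kappa\ge6\kappa$. Put $\zeta(y)=\max\{1-y^2/R^2,0\}^2$. We claim that, for every real $y$,
$$\mathbb E\zeta(y+\Delta)\ge(1-11\kappa^2/R^2)\,\zeta(y).\tag{C.2}$$
The function $\zeta$ is $C^1$, and it is convex on each half-line $|y|\ge R/\sqrt3$. If $|y|\ge3R/4$, then $|y|-\kappa\ge7R/12>R/\sqrt3$, and Jensen's inequality applies. If $|y|<3R/4$, then $\zeta(y)\ge49/256$. Since $\zeta''\ge-4/R^2$ almost everywhere, $\mathbb E\zeta(y+\Delta)\ge\zeta(y)-2\kappa^2/R^2$. This proves (C.2).

Now set $y=b+\chi(\omega)-B/2$ and $u(b,\omega)=u_{\bar\mu}(b,\omega)\zeta(y)$. This function is nonnegative and not identically zero. Wherever it is positive, $\hat p<b<B-\hat p$. At such states both powers $p^\pm$ are feasible for $\mathcal L^+$, and the battery does not overflow. Averaging over the two powers gives
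$$(\mathcal L^+u)(b,\omega)\ge\bar\beta\,u_{\bar\mu}(b,\omega)\,\mathbb E\zeta(y+\Delta)\ge\bar\beta(1-11\kappa^2/R^2)\,u(b,\omega).$$
The resulting inequality is trivial where $u=0$. By (7), $\bar\beta-\beta(B)\le K/B^2$. The finitely many smaller capacities are absorbed in $K$.

**Step 4: Balance gives equality.** Removing cycles from a path leaves at most $|\Omega|$ terms. Put $K_0=|\Omega|\hat p$. Under (9), every path then satisfies $\sum(\eta-p^-)\ge-K_0$ and $\sum(\eta-p^+)\le K_0$.

Take $B\ge4\hat p+2K_0$ and start from $b_0=\lceil B/2\rceil$. Use $p^-$ when $b_k<B/2$, and $p^+$ otherwise. Each excursion on either side starts within $\hat p$ of $B/2$, so $|b_k-B/2|\le\hat p+K_0$ at all times. The powers are thus feasible for $\mathcal L^+$, and there is no overflow. Hence
$$q(\omega_k,p_k)=D_{\bar\mu}(\omega_k)e^{-\bar\mu(b_{k+1}-b_k)}.$$
Multiplying and taking expectations gives
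$$s_n(z_0)\ge e^{-\bar\mu B}\big((D_{\bar\mu}\Pi)^n\mathbf 1\big)(\omega_0)\ge\epsilon e^{-\bar\mu B}\bar\beta^n,$$
so $\beta(B)=\bar\beta$.

**Step 5: Equality gives balance.** Suppose $\beta(B)=\bar\beta$. Let $M$ be the irreducible submatrix on $\mathcal Y$ from Lemma 1(iii). By (C.1), $Mu_{\bar\mu}\le\bar\beta u_{\bar\mu}$ on $\mathcal Y$. Multiplying by the positive left Perron vector of $M$ shows that equality holds in every row. This has three consequences on $\mathcal Y$:

- all successors remain in $\mathcal Y$;
- the power is a maximizer in (8), so it lies between $p^-$ and $p^+$;
- if $\bar\mu>0$, the battery never overflows.

Start in $\mathcal Y$ and consider an environment path that reaches a given cycle and repeats it forever. Since $0\le b_{k+1}\le b_k+\eta(\omega_k)-p^-(\omega_k)$, the first inequality in (9) holds.

If $\bar\mu>0$, then $B\ge b_{k+1}\ge b_k+\eta(\omega_k)-p^+(\omega_k)$, which gives the second. If $\bar\mu=0$, the second holds because $p^+=\hat p\ge\eta$.

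The last assertion of the theorem now follows from Theorem 1. ∎

## Appendix D. Proof of Theorem 3

We keep the notation of Appendix C. Since $q<1$, we have $F(0)<1$. For a link with $\rho^2F(0)\ge1$, it follows that $\rho>1$, and the Jordan form gives
$$\epsilon(n+1)^{2m-2}\rho^{2n}\le\psi(n)\le K(n+1)^{2m-2}\rho^{2n}.\tag{D.1}$$
For such a link, write $\mu_*$ for the root $\mu_i$ and put $\vartheta=\rho^2\bar\beta<1$. By continuity, $\mu_*<\bar\mu$. Moreover, $\Gamma(B)$ is within constant factors of $B^{2m-2}\sum_{j=0}^Be^{\mu_*j}$.

**Step 1: Reduction to one run.** Let
$$\Lambda_i=\sup\ \mathbb E\sum_{n\ge0}\psi_i(n)1_{\mathcal R_i(0,n)},$$
where the supremum is over policies and initial states. With zero initial ages,
$$\psi(\tau_{k-1})\le\sum_{n\le k}\psi(n)1_{\mathcal R(k-n,n)}.$$
Sum over $k<T$, group the terms by $t=k-n$, and condition on $\mathcal F_t$. This gives $\sum_{k<T}\mathbb E\psi(\tau_{k-1})\le T\Lambda$. Therefore $J^*(B)\le K\sum_i\Lambda_i$.

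If $\rho^2F(0)<1$, then (C.1) with $\mu=0$ gives $\|s_n\|_\infty\le KF(0)^n$. Since $\psi$ has geometric growth rate $\max\{1,\rho^2\}$, we get $\Lambda\le K$.

**Step 2: Upper bound for the other links.** Fix a policy and put $X_n=\rho^{2n}1_{\mathcal R(0,n)}$. By (A.1) and (C.1), for $\mu\ge0$,
$$\mathbb E\big[X_{n+1}u_\mu(z_{n+1})\mid\mathcal F_n\big]\le\rho^2F(\mu)\,X_nu_\mu(z_n).\tag{D.2}$$
Let $\sigma_j$ be the first time the battery level is $j$. For $\mu=\mu_*$, the process in (D.2) is a nonnegative supermartingale. Optional stopping gives
$$\mathbb E[X_{\sigma_j};\ \sigma_j<\infty]\le Ke^{\mu_*(B-j)}.$$
Next apply (D.2) with $\mu=\bar\mu$, starting at time $\sigma_j$. On a return to level $j$, the factor $e^{\bar\mu j}$ cancels. So on $\{\sigma_j<\infty\}$,
$$\mathbb E\big[X_{\sigma_j+n}1\{b_{\sigma_j+n}=j\}\mid\mathcal F_{\sigma_j}\big]\le K\vartheta^nX_{\sigma_j}.$$
Summing over $n$ and $j$ yields
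$$\sum_{n\ge0}\mathbb EX_n\le K\sum_{j=0}^Be^{\mu_*j}.\tag{D.3}$$

Inequality (D.2) also gives $\mathbb EX_n\le Ke^{\bar\mu B}\vartheta^n$. Choose $L\ge1$ with $e^{\bar\mu}\vartheta^{L/2}\le1$. Then $\mathbb EX_n\le K\vartheta^{n/2}$ for $n>LB$. Splitting the sum at $LB$ and using (D.1) and (D.3), we obtain
$$\mathbb E\sum_n\psi(n)1_{\mathcal R(0,n)}\le KB^{2m-2}\sum_{j=0}^Be^{\mu_*j}+K\le K\,\Gamma(B).$$
This proves the upper bound of the theorem.

**Step 3: A change of measure.** For the lower bound, it suffices to treat one link with $\rho^2F(0)\ge1$ and large $B$. Let $p(\omega)\le\bar p$ be a maximizer in (8) at $\mu_*$. Fix $\omega_0=\omega^\circ$ and put
$$S_n=\sum_{k<n}\big(\eta(\omega_k)-p(\omega_k)\big).$$
Let $\tilde{\mathbb P}$ be the law of the environment under $\tilde\Pi_{\mu_*}$. Since $\rho^2F(\mu_*)=1$, every path satisfies
$$\rho^{2n}\prod_{k<n}q(\omega_k,p(\omega_k))\Pi(\omega_k,\omega_{k+1})=e^{-\mu_*S_n}\frac{\xi_{\mu_*}(\omega_0)}{\xi_{\mu_*}(\omega_n)}\prod_{k<n}\tilde\Pi_{\mu_*}(\omega_k,\omega_{k+1}).\tag{D.4}$$
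Multiply by $e^{\bar\mu S_n}$ and sum over paths. This gives
$$\tilde{\mathbb E}\,e^{(\bar\mu-\mu_*)S_n}\le K\rho^{2n}\|(D_{\bar\mu}\Pi)^n\mathbf 1\|_\infty\le K\vartheta^n.$$
The right side is summable, so $S_n\to-\infty$ almost surely under $\tilde{\mathbb P}$. In particular, $\bar p\ge1$. Choose $\kappa_0$ with $\tilde{\mathbb P}(\sup_nS_n\le\kappa_0)\ge1/2$. This choice does not involve $B$.

**Step 4: The reward of one strike.** A *strike* starts at $(B,\omega^\circ)$ and applies power $p(\omega_k)$ to the chosen link only. It stops as soon as a packet on that link arrives or the battery falls below $\bar p$. During the strike, (1) gives
$$b_k=B+S_k-\max_{j\le k}S_j.$$
Let $\mathcal A_n$ be the event that this expression is at least $\bar p$ for all $k<n$. Define the score
$$Y=\sum_{n\ge1}\psi(n)1_{\mathcal A_n\cap\mathcal R(0,n)}.$$
By Lemma 2, the sum of $1+c(\tau_k)$ over the strike is at least $\epsilon Y$, whatever the initial age. By (D.1) and (D.4),
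$$\mathbb EY\ge\epsilon\,\tilde{\mathbb E}\sum_{n\ge1}n^{2m-2}e^{-\mu_*S_n}1_{\mathcal A_n}.$$

Let $n_j$ be the first $n$ with $S_n\le-j\bar p$. The increments of $S$ are at least $-\bar p$, so the times $n_j$ are distinct and $n_j\ge j$. On $\{\sup_nS_n\le\kappa_0\}$, the event $\mathcal A_{n_j}$ holds for all $j\le j_B:=\lfloor(B-\kappa_0)/\bar p\rfloor-1$. Hence, for large $B$,
$$\mathbb EY\ge\epsilon\sum_{j=1}^{j_B}j^{2m-2}e^{\mu_*j\bar p}\ge\epsilon\,\Gamma(B).$$

**Step 5: Repeating the strike.** After each strike, idle until $z_k=(B,\omega^\circ)$, and then strike again. The duration $T_1$ of a strike satisfies $\mathbb ET_1\le1/(1-\max q)$, and the strike spends at most $\bar pT_1$ units of energy.

By irreducibility, each missing unit is recovered in bounded expected time, and then $\omega^\circ$ is reached in bounded expected time. A full cycle therefore has mean length at most $K$, uniformly in $B$.

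Scores and cycle lengths do not depend on the ages, so the pairs they form are i.i.d. across cycles. The renewal-reward theorem and Fatou's lemma give
$$1+J^*(B)\ge\epsilon\,\frac{\mathbb EY}{K}\ge\epsilon\,\Gamma(B).$$
Taking the maximum over the links completes the proof. ∎
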